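# Globally Lipschitz Sinkhorn attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax self-attention is not Lipschitz continuous, and the standard Euclidean bound for its distance-based substitute grows like $\sqrt n\log n$ with the number of tokens $n$. Sinkhorn attention replaces the softmax by a doubly stochastic normalization, but its known regularity estimates require bounded inputs. We determine its regularity without this restriction. A head is globally Lipschitz exactly when a numerical range built from its score and value matrices lies in a sector of half-angle $\pi/n$. Only tied heads satisfy this condition at every length. Their attention map has Lipschitz constant $\log n+O(\log\log n)$, uniformly in the dimension and the temperature, and $O(\log n)$ scaling iterations suffice to reach this value. Uniformly in $n$, the optimal modulus of continuity is of order $\delta\log(1/\delta)$. As a consequence, infinitely deep Sinkformers with tied heads are well posed for every token distribution with a second moment.

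## 1 Introduction

Certifying a network, inverting it, or taking its infinite-depth limit all require a modulus of continuity for its layers. For self-attention, obtaining one is difficult because the averaging weights depend on the input. Let $X=(x_1,\dots,x_n)$ be tokens in $\mathbb R^d$. Given a query–key matrix $A$ and a value matrix $V$, an attention head computes

$$F_{A,V}(X)_i=\sum_{j=1}^nP_{ij}Vx_j,\tag{1}$$

where $P$ normalizes the exponentials of the scores $S_{ij}=\langle x_i,Ax_j\rangle$. Softmax attention normalizes the rows. *Sinkhorn attention* (Sander et al., 2022) uses the unique doubly stochastic matrix of the form $P_{ij}=e^{S_{ij}+f_i+g_j}$. Equivalently, $P$ solves an entropic transport problem over the set $\mathcal B_n$ of doubly stochastic matrices:

$$P=\operatorname*{argmax}_{M\in\mathcal B_n}\ \langle M,S\rangle+H(M),\qquad H(M)=-\sum_{i,j}M_{ij}\log M_{ij}.\tag{2}$$

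From now on, $F_{A,V}$ refers to this normalization.

Kim et al. (2021) proved that softmax dot-product attention is not Lipschitz. They proposed *L2 attention*, which ties queries to keys and uses squared distances as scores. They bounded its Lipschitz constant by $O(\log n)$ in the maximum norm and by $O(\sqrt n\log n)$ in the Euclidean norm. Vuckovic et al. (2021) gave a dimension-dependent bound in the 1-Wasserstein distance. Castin et al. (2024) showed that, even on a ball, the Euclidean constant of softmax attention grows like $\sqrt n$ over a long range of lengths, and identified this growth as an obstacle to robust transformers. Other constructions rescale the scores (Dasoulas et al., 2021) or work on compact domains (Furuya et al., 2026).

For Sinkhorn attention, Pethick (2026, Theorem B.7) obtained a length-independent constant when a normalization layer bounds the scores. Castin et al. (2025) proved that the infinite-depth dynamics are well posed for compactly supported tokens, and studied Gaussian tokens separately. Compactness also underlies the stability theory of Carlier et al. (2024) for entropic transport, as Hardion and Lacombe (2026) point out. To our knowledge, three questions have remained open on unbounded inputs. Which heads are Lipschitz? What is their constant? What regularity remains as $n\to\infty$?

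**Our main contributions.** We answer these three questions.

1. We characterize the globally Lipschitz heads. An asymmetric score matrix is allowed, but only up to a critical sequence length.
2. For tied heads, we show that the Euclidean constant is $(1+o(1))\log n$ in every dimension. This gives a dot-product attention layer whose guarantee improves on that of Kim et al. by a factor of order $\sqrt n$.
3. We prove a sharp log-Lipschitz estimate that does not involve $n$, and use it to remove the compactness assumption from the mean-field theory of tied heads.

The bounds for tied heads rest on the Cauchy–Schwarz inequality for the scalings of self-transport plans. Janati et al. (2020, Lemma 1), following Feydy et al. (2019), used this inequality to prove that Sinkhorn divergences are convex. We apply it to shifted tokens, and obtain the sharp constant by applying it in twice the dimension.

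Section 2 states the three theorems, and Section 3 proves the logarithmic upper bound. Section 4 treats a finite number of iterations. Section 5 gives applications to mean-field dynamics. The remaining proofs are in the appendix.

## 2 Score matrix and sequence length

**Notation.** We view $X$ as an $n\times d$ matrix and write $\|X\|^2=\sum_i|x_i|^2$. Lipschitz constants refer to this norm on the whole space. The operator norm is $\|\cdot\|_{\rm op}$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. A permutation $\sigma$ is identified with the matrix that has ones at $(i,\sigma(i))$. The constants $c,C>0$ and those in $O(\cdot)$ are universal, and may change from line to line. We assume $n\ge3$ throughout.

**Untied heads and the critical length.** On large inputs, (2) approaches an assignment problem, and the output can jump when the optimal assignment changes. Such jumps are governed by the sector

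$$\Sigma_n=\{re^{\mathrm i\theta}:\ r\ge0,\ |\theta|\le\pi/n\}.$$

**Theorem 1 (Lipschitz heads).** *Let $A\neq0$ and $\operatorname{rank}V\ge2$.*

*(i) $F_{A,V}$ is Lipschitz on sequences of length $n$ if and only if there is $\gamma>0$ such that*

$$z^*(A-\gamma V^\top V)z\in\Sigma_n\quad\text{for all }z\in\mathbb C^d.\tag{3}$$

*Its constant is then at most $\|V\|_{\rm op}+4n^3\sqrt{\|A\|_{\rm op}/\gamma}$.*

*(ii) In particular, $F_{A,V}$ is Lipschitz at every length if and only if $A$ is symmetric positive semidefinite and $\ker A\subset\ker V$.*

*Proof.* See Appendix A.

For example, let $A$ be a planar rotation of angle $\theta\in(0,\pi]$ and let $V=I$. This head is Lipschitz exactly when $n<\pi/\theta$.

**Tied heads and logarithmic growth.** The heads in (ii) are those with $A=Q^\top Q$ and $V=WQ$ for some matrices $Q,W$. We call them *tied*. They satisfy

$$F_{A,V}(X)=F(XQ^\top)W^\top,\qquad F:=F_{I,I},$$

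so it suffices to study $F$. Let $L_{n,d}$ be its Lipschitz constant. By rescaling the tokens, $F_{\beta I,I}$ has the same constant for every inverse temperature $\beta>0$.

**Theorem 2 (Sharp constant).** *For all $n\ge3$ and $d\ge1$:*

*(i) $L_{n,d}\le2\log n+8$;*

*(ii) $\log n-\log\log n-C\le L_{n,d}\le\log n+8\log\log n+C$.*

*Proof.* See Section 3 for the upper bounds and Appendix B for the lower bound.

**A modulus valid at all lengths.** Let $k(x,y)=e^{-|x-y|^2/2}$, and let $\mathcal P_2$ be the set of probability measures with a second moment. We use the following standard fact (Nutz, 2022, Theorem 4.2). Any $\mu,\nu\in\mathcal P_2$ have a unique coupling whose density with respect to $\mu\otimes\nu$ is

$$e^{f(x)+g(y)}k(x,y),\qquad f\in L^1(\mu),\ g\in L^1(\nu).\tag{4}$$

When $\mu=\nu$, uniqueness makes this coupling symmetric, so we may take $f=g$.

Let $T_{\mu,\nu}(x)$ be the conditional mean of $y$ given $x$, and put $T_\mu=T_{\mu,\mu}$. For a random vector $X\in L^2(\Omega,\mathbb P;\mathbb R^d)$ with law $\mu$, define $\mathbf F(X)=T_\mu(X)$. When $\Omega$ is uniform on $n$ points, $\mathbf F$ equals $F$, because the scalings absorb the factors $e^{-|x_i|^2/2}$.

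**Theorem 3 (Log-Lipschitz continuity).** *On any probability space, if $\delta=\|X-X'\|_{L^2}>0$, then*

$$\|\mathbf F(X)-\mathbf F(X')\|_{L^2}\le18\,\delta\,\big(d+4\log_+(1/\delta)\big).$$

*Conversely, in every dimension there are pairs of finite sequences with $\delta\to0$ for which the left side is at least $c\,\delta\log(1/\delta)$.*

*Proof.* See Appendices B and C.

## 3 Positive definiteness controls the Jacobian

**Notation.** Fix $X$ and a direction $U=(u_1,\dots,u_n)$. A dot denotes the derivative along $U$. A matrix is *additive* if its entries have the form $a_i+a'_j$. We put $\|\xi\|_P^2=\sum_{i,j}P_{ij}\xi_{ij}^2$.

**Differentiating the plan.** The solution of (2) has positive entries, and the objective has a negative definite Hessian. Hence $P$ is smooth in $X$ by the implicit function theorem. The next formula is standard (see, e.g., Luise et al., 2018).

**Lemma 1.** *For any $A$, write $\dot P_{ij}=P_{ij}\eta_{ij}$. Then $\eta-\dot S$ is additive, and*

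$$\|\eta\|_P^2=\langle\dot P,\dot S\rangle=\min\{\|\xi\|_P^2:\ \xi-\dot S\text{ is additive}\}.$$

*Proof.* Differentiating $\log P_{ij}=S_{ij}+f_i+g_j$ gives the first claim. The rows and columns of $\dot P$ sum to zero, so $\eta$ is orthogonal to all additive matrices in the inner product of $\|\cdot\|_P$. Both identities follow. ∎

For the rest of this section, $A=V=I$. Then $P_{ij}=b_ib_jK_{ij}$, where $K_{ij}=k(x_i,x_j)$. We have $b_i^2=P_{ii}$ and $b_i=1/(Kb)_i$, and $K$ is positive semidefinite. Therefore

$$1/n\le b_i\le1,\qquad0\preceq P\preceq I.\tag{5}$$

By the envelope theorem, $F$ is the gradient of half the optimal value in (2), as observed by Sander et al. (2022). Thus $DF$ is symmetric. Since $\dot P$ is symmetric too, Lemma 1 gives

$$\langle U,DF[U]\rangle=\langle U,PU\rangle+\tfrac12\langle\dot P,\dot S\rangle=\langle U,PU\rangle+\tfrac12\|\eta\|_P^2.\tag{6}$$

The first term lies in $[0,\|U\|^2]$. So $L_{n,d}$ is the supremum of (6) over all $X$ and all $\|U\|=1$, and it remains to estimate $\|\eta\|_P$.

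Write $u_i=r_ie_i$, where $|e_i|=1$ and $r_i\in\mathbb R$, and set

$$z_{ij}=\langle e_i,x_j-x_i\rangle.$$

Up to an additive matrix, $\dot S_{ij}$ equals $r_iz_{ij}+r_jz_{ji}$. For any centers $c_i\in\mathbb R$, Lemma 1 therefore yields, with $y_{ij}=z_{ij}-c_i$,

$$\tfrac12\|\eta\|_P^2\le\sum_{i,j}P_{ij}r_i^2y_{ij}^2+\sum_{i,j}P_{ij}r_ir_jy_{ij}y_{ji}.\tag{7}$$

**Shifting the tokens.** For nonnegative measures on $\mathbb R^p$, let $\langle m,m'\rangle_k=\iint k\,dm\,dm'$. Since

$$k(x,y)=(2/\pi)^{p/2}\int e^{-|w-x|^2}e^{-|w-y|^2}\,dw,$$

Tonelli's theorem and the Cauchy–Schwarz inequality give

$$\langle m,m'\rangle_k^2\le\langle m,m\rangle_k\,\langle m',m'\rangle_k.\tag{8}$$

**Lemma 2.** *For any unit vectors $e_1,\dots,e_n$, the following hold.*

*(i) For every $i$ and every $s\in\mathbb R$, $\ \sum_jP_{ij}e^{sz_{ij}-s^2/2}\le\sqrt n$.*

*(ii) For all $s,t\ge0$ and $\alpha,\beta\in\mathbb R^n_+$,*

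$$\sum_{i,j,l}\alpha_i\beta_j\,P_{ij}e^{sz_{ij}-s^2/2}\,P_{il}e^{-tz_{il}-t^2/2}\le\sqrt n\,|\alpha|\,|\beta|.$$

*Proof.* Both parts use the identity

$$P_{ij}e^{sz_{ij}-s^2/2}=b_ib_j\,k(x_i+se_i,x_j).$$

For (i), apply (8) to $b_i\delta_{x_i+se_i}$ and $\sum_jb_j\delta_{x_j}$. Their squared norms are $b_i^2\le1$ and $n$.

The left side of (ii) equals $\langle m,m'\rangle_k$ for the following measures on $\mathbb R^{2d}$:

$$m=\sum_i\alpha_ib_i^2\,\delta_{(x_i+se_i,\ x_i-te_i)},\qquad m'=\sum_{j,l}\beta_jb_jb_l\,\delta_{(x_j,x_l)}.$$

We have $\langle m',m'\rangle_k=n\,\beta^\top P\beta\le n|\beta|^2$. Next, $x_i-x_j$ is a convex combination of

$$v=x_i-x_j+s(e_i-e_j)\quad\text{and}\quad v'=x_i-x_j-t(e_i-e_j).$$

Hence $|v|^2+|v'|^2\ge|x_i-x_j|^2$. Using (5),

$$\langle m,m\rangle_k\le\sum_{i,j}\alpha_i\alpha_jb_i^2b_j^2K_{ij}\le\alpha^\top P\alpha\le|\alpha|^2.$$

Inequality (8) concludes the proof. ∎

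**Proof of Theorem 2(i).** Let $\mathbb P_i$ denote probability when $j$ is drawn from row $i$ of $P$. Lemma 2(i) and Markov's inequality give

$$\mathbb P_i(|z_{ij}|\ge s)\le2\sqrt n\,e^{-s^2/2}\qquad(s\ge0).\tag{9}$$

It follows that

$$\sum_jP_{ij}z_{ij}^2\le\int_0^\infty\min(1,2\sqrt n\,e^{-v/2})\,dv=\log(4n)+2.$$

Take $c_i=0$ in (7). Since $P$ is symmetric, the second sum is at most the first. Thus $L_{n,d}\le1+2(\log(4n)+2)\le2\log n+8$. ∎

**The sharp constant.** The preceding argument loses a factor of two in the second sum of (7). We recover it by choosing the centers. A row with one short tail can be recentered. For a row with two long tails, Lemma 2(ii) shows that the tails contribute little to the second sum.

*Proof of the upper bound in Theorem 2(ii).* Let $\sum_ir_i^2=1$, and set

$$\ell=\log n,\qquad\Lambda=\ell+8\log\ell,\qquad\rho=\sqrt{\Lambda/2},\qquad h=\rho/\lceil\ell\rceil.$$

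Note that $\Lambda=O(\ell)$ and $\sqrt n\,e^{-\Lambda/2}=\ell^{-4}$.

*Step 1: the centers.* Let $t_i$ be the largest $t\in\{h,2h,\dots,\rho\}$ such that

$$\mathbb P_i(z_{ij}\ge t)\ge\ell^{-2}\quad\text{and}\quad\mathbb P_i(z_{ij}\le-t)\ge\ell^{-2}.$$

Put $t_i=0$ if there is no such $t$. In either case, and for both signs,

$$\sum_lP_{il}e^{\pm t_iz_{il}-t_i^2/2}\ge\ell^{-2}e^{t_i^2/2}.\tag{10}$$

Replacing $(r_i,e_i)$ by $(-r_i,-e_i)$ changes neither $u_i$ nor $t_i$. We may therefore assume that

$$\mathbb P_i(z_{ij}\le-t_i-h)<\ell^{-2}\quad\text{whenever }t_i<\rho.\tag{11}$$

Choose $c_i=\rho-t_i\in[0,\rho]$. Call the ordered pair $(i,j)$ *good* if $|y_{ij}|\le\rho+h$, and *bad* otherwise. Every bad pair has at least one of two types:

- Type I: $|z_{ij}|\ge2\rho-t_i$.
- Type II: $t_i<\rho$ and $z_{ij}<-t_i-h$.

*Step 2: bad pairs have small operator norm.* Let $B_{ij}=P_{ij}\mathbf 1\{(i,j)\text{ is bad}\}$. We claim that

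$$\|B\|_{\rm op}=O(1/\ell).\tag{12}$$

By (11), the restriction of $P$ to pairs of type II has row sums at most $\ell^{-2}$. Its column sums are at most one, so its norm is at most $1/\ell$ by the Schur test.

For type I, fix a grid value $t$ and put $s=2\rho-t$. Then $s^2+t^2\ge2\rho^2=\Lambda$. Apply Lemma 2(ii) with $\alpha$ restricted to $\{i:t_i=t\}$, and use (10). For all $\alpha,\beta\ge0$, this gives

$$\sum_{i:\,t_i=t}\ \sum_{j:\,z_{ij}\ge s}\alpha_i\beta_jP_{ij}\le\ell^2\sqrt n\,e^{-(s^2+t^2)/2}|\alpha||\beta|\le\ell^{-2}|\alpha||\beta|.$$

The same lemma applied to the vectors $-e_i$ treats the pairs with $z_{ij}\le-s$. Summing over the $\lceil\ell\rceil+1$ values of $t$ proves (12).

*Step 3: extreme pairs.* Call $(i,j)$ *extreme* if $z_{ij}^2>\Lambda$. Extreme pairs satisfy $|y_{ij}|\le2|z_{ij}|$, and all other pairs satisfy $|y_{ij}|\le2\sqrt\Lambda$. Integrating (9), we obtain for every $i$

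$$\sum_{j:\,(i,j)\text{ extreme}}P_{ij}y_{ij}^2\le8\ell^{-4}(\Lambda+2)=O(\ell^{-3}),\qquad\sum_jP_{ij}y_{ij}^2=O(\ell).\tag{13}$$

*Step 4: the second sum in (7).* We split this sum into three parts.

- Suppose $(i,j)$ or $(j,i)$ is extreme. By Cauchy–Schwarz and (13), these terms contribute $O(1/\ell)$.
- Suppose neither is extreme and at least one is bad. By (12), these terms contribute at most $8\Lambda\|B\|_{\rm op}=O(1)$.
- In the remaining terms both pairs are good, and we use $2r_ir_jy_{ij}y_{ji}\le r_i^2y_{ij}^2+r_j^2y_{ji}^2$.

Consequently,

$$\tfrac12\|\eta\|_P^2\le\sum_ir_i^2\sum_jP_{ij}\,y_{ij}^2\big(1+\mathbf 1\{(i,j)\text{ is good}\}\big)+O(1).$$

Consider the inner sum. A good pair has $2y_{ij}^2\le2(\rho+h)^2=\Lambda+O(1)$. By (11) and (13), the extreme pairs and the pairs of type II contribute $O(1)$ in total. Any other bad pair has either $c_i=0$ or $0<y_{ij}\le z_{ij}$, so it satisfies $y_{ij}^2\le\Lambda$. Each inner sum is thus at most $\Lambda+O(1)$, and (6) concludes the proof. ∎

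## 4 A layer with finitely many iterations

An implemented layer stops the scaling after finitely many steps, and its derivative passes through these steps. We use the symmetric iteration of Knight et al. (2014), which Feydy et al. (2019) and Janati et al. (2020) also apply to self-transport.

> **Algorithm 1: Truncated Sinkhorn attention**
>
> **Input:** tokens $X$ and a number of steps $m$.
> 1. Set $K_{ij}=k(x_i,x_j)$ and $b^0=(1,\dots,1)$.
> 2. For $l=0,\dots,m-1$, set $b^{l+1}_i=\sqrt{b^l_i/(Kb^l)_i}$ for all $i$.
> 3. Set $P^{(m)}_{ij}=K_{ij}b^m_j/(Kb^m)_i$.
>
> **Output:** $F^{(m)}(X)=P^{(m)}X$.

For $m=0$, this is L2 attention. The derivatives of the usual Sinkhorn iterates are known to converge (Pauwels and Vaiter, 2023). A global Lipschitz bound requires convergence that is uniform over all inputs.

**Proposition 1.** *For every $d$ and $m$, the map $F^{(m)}-F$ is Lipschitz with constant at most $n^C2^{-m/2}$.*

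*Proof.* See Appendix D.

Thus $O(\log n)$ steps give an explicit layer with Lipschitz constant $\log n+O(\log\log n)$. It uses $O(n^2(d+\log n))$ operations, compared with $O(n^2d)$ for softmax attention.

## 5 Applications

**Infinitely deep Sinkformers.** Consider finitely many tied heads whose matrices $Q_h(t)$ and $W_h(t)$ depend continuously on the depth $t\ge0$. The token distribution evolves by

$$\partial_t\mu_t+\operatorname{div}(\mu_t\,v_t[\mu_t])=0,\qquad v_t[\mu](x)=\sum_hW_h(t)\,T_{Q_h(t)_\#\mu}\big(Q_h(t)x\big).\tag{14}$$

By a solution we mean a distributional solution in $\mathcal P_2$ that is continuous for the 2-Wasserstein distance $\mathcal W_2$.

**Corollary 1.** *Equation (14) has a unique global solution for every $\mu_0\in\mathcal P_2$. For every horizon $T$, there is a constant $c_T$, independent of the initial laws, such that any two solutions satisfy*

$$\mathcal W_2(\mu_t,\mu'_t)\le e\,\mathcal W_2(\mu_0,\mu'_0)^{\exp(-c_Tt)}$$

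*for all $t\le T$ at which the right side is at most one.*

The empirical measure of the $n$-token dynamics solves (14). Corollary 1 therefore gives a quantitative mean-field limit with no assumption on the support.

**Sinkhorn divergence flows.** Training by the Sinkhorn divergence towards a target $\nu$ leads to the continuity equation with velocity

$$v[\mu]=2(T_{\mu,\nu}-T_\mu).\tag{15}$$

This corresponds to the cost $|x-y|^2$ and regularization $\varepsilon=2$. Other values of $\varepsilon$ follow by rescaling space. Carlier et al. (2024) proved well-posedness on compact domains. For Gaussian source and target, Hardion and Lacombe (2026) proved existence, and uniqueness among measures with smooth, strongly concave log-densities.

**Corollary 2.** *Suppose that $\nu$ has bounded support, or is strongly log-concave on its affine hull. Then the conclusions of Corollary 1 hold for the velocity (15) and every $\mu_0\in\mathcal P_2$.*

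This covers all Gaussian targets and all empirical targets. Both corollaries are proved in Appendix E.

## Conclusion

Doubly stochastic normalization makes dot-product attention globally Lipschitz exactly under a sector condition, which tightens with the sequence length. Tied heads satisfy it at every length. Their Lipschitz constant is asymptotic to $\log n$, and their log-Lipschitz continuity suffices for a mean-field theory on $\mathcal P_2$. Our results concern unmasked attention in the Euclidean norm. We have not determined the second-order term in Theorem 2.

## A Proof of Theorem 1

**Cyclic monotonicity.** For real matrices $B\in\mathbb R^{d\times d}$ and $M\in\mathbb R^{n\times n}$, define the quadratic form

$$q^B_M(X)=\sum_{i,j}M_{ij}\langle x_i,B(x_i-x_j)\rangle.$$

We write $q_M=q^A_M$. The following criterion is due to Asplund (1970). We include its short proof.

**Lemma 3.** *We have $q^B_\sigma\ge0$ for every permutation $\sigma$ if and only if $z^*Bz\in\Sigma_n$ for all $z\in\mathbb C^d$.*

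*Proof.* A permutation splits into cycles, and a short cycle can be lengthened by repeating one of its points. So it suffices to consider the cyclic shift $\sigma(j)=j+1\bmod n$.

Expand $x_j=\sum_{l=0}^{n-1}e^{2\pi\mathrm ijl/n}z_l$, and write $z_l^*Bz_l=s_l+\mathrm it_l$. Parseval's identity gives

$$q^B_\sigma(X)=n\sum_{l=1}^{n-1}\Big(1-\cos\frac{2\pi l}n\Big)\Big(s_l+t_l\cot\frac{\pi l}n\Big).$$

The condition $s+\mathrm it\in\Sigma_n$ means that $s\ge|t|\cot(\pi/n)$. It makes every term nonnegative.

Conversely, take $(z_1,z_{n-1})=(z,\bar z)$ and then $(\bar z,z)$, with all other coefficients zero. These choices give real sequences. They yield $s\pm t\cot(\pi/n)\ge0$, where $z^*Bz=s+\mathrm it$. ∎

By Lemma 3, condition (3) is equivalent to

$$q_\sigma(X)\ge\frac\gamma2\sum_i|Vx_i-Vx_{\sigma(i)}|^2\quad\text{for all }\sigma\text{ and }X.\tag{16}$$

**Sufficiency.** Assume (16). The theorems of Birkhoff and Carathéodory give a convex combination $P=\sum_\sigma\lambda_\sigma\sigma$ with at most $n^2$ terms. The scaling form of $P$ implies

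$$\lambda_\sigma^n\le\prod_iP_{i\sigma(i)}=e^{-q_\sigma(X)}\prod_iP_{ii}\le e^{-q_\sigma(X)}.$$

Set $R=\sum_\sigma\sqrt{\lambda_\sigma}\,\sigma$, so that $R_{ij}\ge\sqrt{P_{ij}}$. We have $se^{-s/(2n)}\le n$ for $s\ge0$, and $\sum_\sigma\sqrt{\lambda_\sigma}\le n$. Hence

$$q_R(X)\le n^3,\qquad q_R(U)\le2n\|A\|_{\rm op}\|U\|^2.$$

We now bound $\|\eta\|_P$, assuming without loss that it is nonzero. The matrix $\Delta=\dot P/\|\eta\|_P$ has zero row and column sums, and $|\Delta_{ij}|\le\sqrt{P_{ij}}\le R_{ij}$. So $R\pm\Delta$ are positive multiples of doubly stochastic matrices. By (16), $|q_\Delta|\le q_R$ everywhere.

Let $q_\Delta(\cdot,\cdot)$ be the associated symmetric bilinear form. For every $t>0$, polarization gives

$$4|q_\Delta(X,U)|\le q_R(tX+U/t)+q_R(tX-U/t)=2t^2q_R(X)+2t^{-2}q_R(U).$$

Since $q_\Delta(X)=-\langle\Delta,S\rangle$, Lemma 1 shows that $\|\eta\|_P=\langle\Delta,\dot S\rangle=-2q_\Delta(X,U)$. Optimizing over $t$, we get

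$$\|\eta\|_P^2\le4q_R(X)q_R(U)\le8n^4\|A\|_{\rm op}\|U\|^2.$$

Comparing $P$ with $I$ in (2) gives $q_P(X)\le H(P)\le n\log n\le n^2$. Averaging (16) with the weights $\lambda_\sigma$ then gives

$$\sum_{i,j}P_{ij}|V(x_j-x_i)|^2\le2n^2/\gamma.$$

Finally,

$$DF_{A,V}[U]_i=\sum_jP_{ij}Vu_j+\sum_jP_{ij}\eta_{ij}V(x_j-x_i).$$

The first term has norm at most $\|V\|_{\rm op}\|U\|$. By Cauchy–Schwarz, the second has norm at most $4n^3\sqrt{\|A\|_{\rm op}/\gamma}\,\|U\|$.

**Necessity.** Suppose that $F_{A,V}$ is Lipschitz. As $t\to\infty$, the plan of $tX$ converges to the matrix $M(X)$ of largest entropy among the maximizers of $\langle\cdot,S\rangle$ on $\mathcal B_n$ (Peyré and Cuturi, 2019, Proposition 4.1). These maximizers form a face of $\mathcal B_n$, so $M(X)$ ranges over a finite set $\mathcal M$. The map

$$G(X)=M(X)XV^\top=\lim_{t\to\infty}F_{A,V}(tX)/t$$

is Lipschitz.

For distinct $M,M'\in\mathcal M$, the subspace $\{X:(M-M')XV^\top=0\}$ has codimension $\operatorname{rank}(M-M')\operatorname{rank}V\ge2$. The complement $\mathcal O$ of these finitely many subspaces is therefore open, dense and connected. It is partitioned by the finitely many relatively closed sets $\{X\in\mathcal O:G(X)=MXV^\top\}$. Hence $M(X)$ equals a constant matrix $M_0$ on $\mathcal O$.

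Permuting the tokens shows that $M_0$ commutes with every permutation matrix. Thus either $M_0=I$, or all its off-diagonal entries are positive.

In the second case, the cyclic shift is supported on positive entries of $M_0$. It is then an optimal assignment for all $X\in\mathcal O$, and by density for all $X$. Take $X=(a,b,0,\dots,0)$ and compare the shift with the transposition $(1\ 3)$. We obtain $\langle a,Ab\rangle\ge\langle b,Ab\rangle$ for all $a,b$. This forces $A=0$, which is excluded.

So $M_0=I$. By continuity, $q_\sigma(X)\ge0$ and $G(X)=XV^\top$ for all $X$ and $\sigma$. With $Y=XV^\top$, it follows that

$$\tfrac12\sum_{i,j}M(X)_{ij}|Vx_i-Vx_j|^2=\|Y\|^2-\langle Y,M(X)Y\rangle=0.$$

Suppose that $q_\sigma(X)=0$. Then $\sigma$ is optimal. Since $-s\log s$ has infinite slope at zero, the entropy maximizer satisfies $M(X)_{i\sigma(i)}>0$ for every $i$. Therefore $Vx_i=Vx_{\sigma(i)}$ for every $i$.

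We have shown that the kernel of the nonnegative quadratic form $q_\sigma$ lies in the kernel of the form on the right of (16). In finite dimension, this implies (16) for some $\gamma>0$. There are finitely many permutations, so one $\gamma$ works for all of them. This proves (i).

**All lengths.** If (3) holds for every $n$, then $z^*Az\in\bigcap_n\Sigma_n=[0,\infty)$ for all $z$. So $A$ is symmetric positive semidefinite. Condition (3) then reads $A\succeq\gamma V^\top V$, which holds for some $\gamma>0$ exactly when $\ker A\subset\ker V$. The converse follows from the same equivalence. ∎

## B Lower bounds in Theorems 2 and 3

It suffices to place the tokens on a line and to consider large $n$. Write $n=n_0+2n_1$ with $n_0\in\{1,2\}$, and let $R^2=\log(n/\log n)$. For $0\le t\le1/R$, let $X_t$ have $n_0$ tokens at $t$ and $n_1$ tokens at each of $\pm R$. Put $U=dX_t/dt$, so that $\|U\|^2=n_0$.

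**The plan.** Index the three groups by $0,+,-$, and let $B_0,B_\pm$ be the sums of the scalings $b_i$ over these groups. The matrix $P$ is constant on blocks. Its mass on the block $(0,\pm)$ is $p_\pm=B_0B_\pm e^{-(R\mp t)^2/2}$. The marginal constraints read

$$B_0^2+p_++p_-=n_0,\qquad B_\pm^2+p_\pm+B_+B_-e^{-2R^2}=n_1.$$

Thus $p_\pm\le2$ and $B_\pm^2=(1+o(1))n_1$. It follows that

$$B_0^2=\frac{p_+^2e^{(R-t)^2}}{B_+^2}=O(1/\log n),\qquad\frac{p_+}{p_-}=(1+o(1))e^{2Rt}.$$

Hence $p_\pm\ge c$ uniformly in $t$. At $t=0$, symmetry gives $p_\pm=n_0/2-O(1/\log n)$.

**A test matrix.** Let $\Delta$ be constant on blocks, with the following total masses:

- $+1$ on each of $(0,+)$, $(+,0)$ and $(-,-)$;
- $-1$ on each of $(0,-)$, $(-,0)$ and $(+,+)$;
- $0$ on the other blocks.

Its rows and columns sum to zero, so $\langle\Delta,\eta\rangle=\langle\Delta,\dot S\rangle=4R$. By Cauchy–Schwarz and (6),

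$$\langle U,DF(X_t)[U]\rangle\ge\frac{(4R)^2}{2\sum_{i,j}\Delta_{ij}^2/P_{ij}}=\frac{8R^2}{2/p_++2/p_-+O(1/n)}.$$

At $t=0$, the right side is $n_0R^2-O(1)$. This proves the lower bound in Theorem 2(ii).

For every $t\le1/R$, the right side is at least $c\log n$. Integrating in $t$ gives

$$\|F(X_{1/R})-F(X_0)\|\ge c\log n\,\|X_{1/R}-X_0\|.$$

Under the uniform measure on the tokens, the $L^2$ distance between these inputs is $\delta=\sqrt{n_0/n}/R$. Since $\log(1/\delta)\sim\frac12\log n$, the lower bound in Theorem 3 follows. ∎

## C Upper bound in Theorem 3

**Displacements are sub-Gaussian.** Lift the self-transport plan (4) of $X$ to $\Omega^2$. It becomes $\pi=p\,(\mathbb P\otimes\mathbb P)$, where

$$p(\omega,\omega')=e^{f(X(\omega))+f(X(\omega'))-|Z|^2/2},\qquad Z=X(\omega)-X(\omega').$$

The measure $m=e^f\mu$ satisfies $\langle m,m\rangle_k=1$. Applying (8) to $m$ and a translate of $m$ gives

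$$\int e^{\langle\theta,Z\rangle}d\pi\le e^{|\theta|^2/2}\qquad(\theta\in\mathbb R^d).$$

For sub-Gaussian $\mu$, this is Lemma 1 of Janati et al. (2020) applied to $\mu$ and its translate. Averaging over $\theta\sim\mathcal N(0,I/2)$ yields

$$\int e^{|Z|^2/4}\,d\pi\le2^{d/2}.\tag{17}$$

**Comparing two plans.** Define $p',\pi',Z'$ in the same way from $X'$, and set

$$\bar\pi=\pi+\pi',\qquad g=\frac{p'-p}{p'+p},\qquad R=\min(|Z|,|Z'|),\qquad B=Z'-Z.$$

Norms with the subscript $\bar\pi$ are taken in $L^2(\bar\pi)$. We have $|g|\le1$ and $\|B\|_{\bar\pi}^2\le8\delta^2$. Let $E=\|gR\|_{\bar\pi}$, which is finite.

The potentials are integrable, and $\pi,\pi'$ have the same marginals. So the potentials cancel when $\log(p'/p)$ is integrated against $\pi'-\pi$. Using $g\log\frac{1+g}{1-g}\ge2g^2$, we get

$$2\|g\|_{\bar\pi}^2\le\int\log\frac{p'}p\,d(\pi'-\pi)=\frac12\int(|Z|^2-|Z'|^2)\,g\,d\bar\pi.$$

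Since $\big||Z|^2-|Z'|^2\big|\le|B|(2R+|B|)$, the right side is at most $\sqrt8\,\delta E+4\delta^2$. Therefore

$$\|g\|_{\bar\pi}^2\le2\delta(E+\delta).\tag{18}$$

Let $\tau=2d+8\log_+(1/\delta)\ge2$. We combine the elementary bound $R^2\le\tau+4e^{(R^2-\tau)/4}$ with (18), and with (17) for both plans:

$$E^2\le\tau\|g\|_{\bar\pi}^2+8\cdot2^{d/2}e^{-\tau/4}\le2\tau\delta E+(2\tau+8)\delta^2.$$

Solving this inequality gives $E\le(2\tau+\sqrt{2\tau+8})\,\delta\le4\tau\delta$.

**Comparing the outputs.** For almost every $\omega$,

$$\mathbf F(X')(\omega)-\mathbf F(X)(\omega)=\int(X'-X)(\omega')\,p'\,d\mathbb P(\omega')-\int Zg\,(p+p')\,d\mathbb P(\omega').$$

By Jensen's inequality, the first term has $L^2$ norm at most $\delta$. The second has norm at most

$$\sqrt2\,\|gZ\|_{\bar\pi}\le\sqrt2\,(E+\sqrt8\,\delta).$$

The total is at most $(5+4\sqrt2\,\tau)\delta\le9\tau\delta$, which is the stated bound. ∎

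## D Proof of Proposition 1

**The iterates.** Let $b$ be the exact scaling and put $w^m_i=b^m_i/b_i$. Then

$$w^{m+1}_i=\sqrt{\frac{w^m_i}{(Pw^m)_i}},\qquad P^{(m)}_{ij}=\frac{P_{ij}w^m_j}{(Pw^m)_i}.$$

The sequence $\epsilon_m=\max_i|\log w^m_i|$ is nonincreasing, and $\epsilon_0\le\log n$ by (5). The arithmetic–geometric mean inequality gives

$$P_{ij}w_i^{m+1}w_j^{m+1}\le\tfrac12\big(P^{(m)}_{ij}+P^{(m)}_{ji}\big).$$

Hence $\langle w^m,Pw^m\rangle\le n$ for $m\ge1$. Cauchy–Schwarz for the positive semidefinite matrix $P$ then gives $\sum_iw^m_i=\sum_i(Pw^m)_i\le n$. In particular, $\sum_i\log(Pw^m)_i\le0$. Taking logarithms in the recursion and iterating, we find that for $m\ge1$,

$$\sum_i(w^m_i-1-\log w^m_i)\le-\sum_i\log w_i^m\le2^{1-m}n\log n.$$

Put $\tau_m=e^{2\epsilon_m}-1$. Since $e^s-1-s\ge\min(s^2,1)/3$ and $\epsilon_m\le\log n$, we obtain

$$|P^{(m)}_{ij}-P_{ij}|\le\tau_mP_{ij},\qquad\tau_m\le n^C2^{-m/2}.\tag{19}$$

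**Their derivatives.** Let $\|U\|=1$. By (6) and Theorem 2(i), $\|\eta\|_P\le n^C$. Let $a^m$ be the derivative of $\log w^m$, and put $\zeta^m_i=\sum_jP^{(m)}_{ij}\eta_{ij}$. Differentiating the recursion gives

$$a^{m+1}=\tfrac12(I-P^{(m)})a^m-\tfrac12\zeta^m.$$

Because $\sum_jP_{ij}\eta_{ij}=0$, we have $|\zeta_i^m|\le\tau_m\|\eta\|_P$. By (5), we also have $|a^0_i|=|\eta_{ii}|/2\le n\|\eta\|_P$. The matrix $\frac12(I-P^{(m)})$ does not expand the maximum norm, so $|a^m|\le n^C$ for all $m$.

After $O(\log n)$ steps, $\tau_m\le1/5$. From then on, (5) and (19) give

$$\|\tfrac12(I-P^{(m)})\|_{\rm op}\le3/5<2^{-1/2}.$$

Summing the resulting geometric series yields $|a^m|\le n^C2^{-m/2}$ for all $m$.

The derivative of $\log P^{(m)}_{ij}$ is $\eta_{ij}+a^m_j-\zeta^m_i-(P^{(m)}a^m)_i$. Therefore

$$|\dot P^{(m)}_{ij}-\dot P_{ij}|\le n^C2^{-m/2}P_{ij}(1+|\eta_{ij}|).$$

Finally,

$$D(F^{(m)}-F)[U]_i=\sum_j(P^{(m)}_{ij}-P_{ij})u_j+\sum_j(\dot P^{(m)}_{ij}-\dot P_{ij})(x_j-x_i).$$

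We have $P_{ij}|x_i-x_j|^2\le K_{ij}|x_i-x_j|^2\le1$. By Cauchy–Schwarz, this derivative has norm at most $n^C2^{-m/2}$, uniformly in $X$ and $d$. ∎

## E Proofs of the corollaries

**Corollary 1.** Define $G_t(X)=\sum_hW_h(t)\mathbf F(Q_h(t)X)$ on $L^2$. Jensen's inequality gives $\|\mathbf F(X)\|_{L^2}\le\|X\|_{L^2}$, so $G_t$ has linear growth. By Theorem 3, for $t\le T$ it admits the increasing modulus of continuity

$$\varpi(\delta)=c_T\,\delta\,\big(1+\log_+(1/\delta)\big).$$

This modulus satisfies Osgood's condition $\int_0^1d\delta/\varpi(\delta)=\infty$. Moreover, $G$ is uniformly continuous in $(t,X)$ on bounded sets.

The Euler polygons for $\dot X_t=G_t(X_t)$ are thus bounded on $[0,T]$, and solve the equation up to an error that vanishes with the step size. The distance $\delta_t$ between two polygons satisfies

$$\delta_t\le o(1)+\int_0^t\varpi(\delta_s)\,ds.$$

By Osgood's lemma, the polygons form a Cauchy sequence. Their limit solves the differential equation, and its law solves (14).

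For two exact solutions, we compare their distance with the solution of $\dot\delta=c_T\delta\log(e/\delta)$. This gives $\delta_t\le e\,\delta_0^{\exp(-c_Tt)}$ whenever the right side is at most one.

Now take any solution of (14). Its velocity has locally bounded $L^2(\mu_t)$ norm. The superposition principle (Ambrosio et al., 2008, Theorem 8.2.1) states that a solution of the continuity equation with square-integrable velocity consists of the time marginals of a probability measure on integral curves of that velocity. The corresponding random curve solves $\dot X_t=G_t(X_t)$ in $L^2$.

Given two solutions of (14), glue their random curves along an optimal coupling of the initial laws. The preceding estimate gives the stability bound, and uniqueness follows. ∎

**Corollary 2.** By the same argument, it suffices to show that $\mathbf T(X)=T_{\mu,\nu}(X)$ is Lipschitz on $L^2$, where $\mu$ is the law of $X$. We use an entropy argument of the kind found in Divol et al. (2024).

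The lift $\pi$ of (4) to $\Omega\times\mathbb R^d$ has density $e^{\langle X(\omega),y\rangle-\phi(\omega)-\psi(y)}$ with respect to $\mathbb P\otimes\nu$. Both potentials are integrable, and we may take

$$\psi(y)=\log\int e^{\langle X,y\rangle-\phi}\,d\mathbb P,$$

which is convex. Each conditional law $\pi_\omega$ therefore inherits the support bound or the strong log-concavity of $\nu$.

Hoeffding's lemma in the first case, and Gaussian concentration for strongly log-concave measures in the second, give a constant $s_\nu$ such that

$$\log\int e^{\langle\theta,\,y-\mathbf T(X)(\omega)\rangle}\,d\pi_\omega(y)\le s_\nu^2|\theta|^2/2\qquad(\theta\in\mathbb R^d).$$

Let $\pi'$ be the lift associated with $X'$. The variational formula for relative entropy gives

$$|\mathbf T(X')(\omega)-\mathbf T(X)(\omega)|^2\le2s_\nu^2\,\mathrm{KL}(\pi'_\omega\,|\,\pi_\omega).$$

We average this inequality with its reverse and integrate in $\omega$. The potentials cancel as in Appendix C, leaving

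$$\|\mathbf T(X')-\mathbf T(X)\|_{L^2}^2\le s_\nu^2\,\langle X'-X,\ \mathbf T(X')-\mathbf T(X)\rangle_{L^2}.$$

Hence $\mathbf T$ is $s_\nu^2$-Lipschitz. ∎
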